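\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PHF}{\texttt{PHF}}
\newcommand{\PHFz}{\texttt{PurePHF}}
\newcommand{\Ratio}{\texttt{Ratio}}

\title{Private Reinforcement Learning with No Dependence on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tabular reinforcement learning (RL) with time-homogeneous dynamics and total reward at most one, regret can be made independent of the horizon $H$. The algorithms that achieve this take up to $H$ transitions from one user and estimate probabilities as small as $1/H$. Both features are at odds with differential privacy. We show that privacy nevertheless brings back no dependence on $H$, not even a logarithmic one. With $S$ states, $A$ actions and $T$ episodes, we obtain expected regret $\Ot(\sqrt{SAT}+\poly(S,A)/\eps)$ under pure $\eps$-joint differential privacy, where the hidden logarithms involve only $S$, $A$ and $T$. Under approximate privacy the algorithm runs in polynomial time. Finally, we show that the pure result does not extend to two players: a zero-sum game with three states requires $\Omega(\log\log H/\eps)$ episodes.
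\end{abstract}

\section{Introduction}

Services such as tutoring and medical monitoring interact with each person over many steps. If such a service learns from its users, the natural unit of privacy is a person's entire episode. Vietri et al.~\cite{VBKW20} formalized this requirement using joint differential privacy (JDP)~\cite{KPRU14}. The published regret bounds for tabular RL under JDP grow polynomially with the episode length $H$, so they say nothing when episodes are long compared with the number of users.

Without privacy, long episodes are known to be harmless. Jiang and Agarwal~\cite{JA18} asked whether learning must become harder with $H$ once the total reward is normalized to one. For time-homogeneous tabular models, later work reduced the dependence to a logarithm~\cite{WDYK20,ZJD21} and then removed it completely~\cite{LWY21,ZJD22,ZZFD26}.

This paper asks whether complete independence of the horizon survives privacy. There are two reasons to doubt it. First, horizon-free algorithms rely on a long episode supplying many samples, whereas privacy limits the influence of an episode whatever its length. Second, the transition probabilities that matter range over $\log H$ orders of magnitude. Under pure privacy, a packing argument shows that finding the order of magnitude of even one of them takes $\Omega(\log\log H/\eps)$ users. We show that the answer is still yes.

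\paragraph{Overview of our results.}
We give a polynomial-time algorithm, \PHF, that is $(\eps,\delta)$-JDP and has expected regret
\[
\Ot\left(\sqrt{SAT}+\frac{S^6A^3\log(e/\delta)}{\eps}\right).
\]
Here $\Ot$ hides powers of $\log(SAT)$ only. A variant, for which we do not claim efficiency, is $\eps$-JDP with $\delta=0$ and has expected regret
\[
\Ot\left(\sqrt{SAT}+\frac{\poly(S,A)}{\eps}\right).
\]
The leading term and the dependence on $\eps$ are optimal up to logarithms. We do not claim that the polynomials in $S$ and $A$ are optimal. The pure variant escapes the packing argument because it never publishes its estimates, and because the number of different behaviors they can induce is bounded independently of $H$. We complement it with a lower bound of $\Omega(\log\log H/\eps)$ episodes for two-player zero-sum games, where near-optimal behavior must reveal an order of magnitude.

\subsection{Related Work}

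Private tabular RL was introduced in~\cite{VBKW20} and developed in~\cite{CZ22,QW23}. Qiao and Wang~\cite{QW23} obtain regret of order $\sqrt{SAH^3T}+S^2AH^3/\eps$, up to logarithms, for time-dependent dynamics and per-step rewards in $[0,1]$. These algorithms add noise of scale at least $H/\eps$ to visit counts, and normalizing the rewards does not reduce that noise. The bounds for local privacy in~\cite{GPPP21,Ric26} are also polynomial in $H$. We use the privacy definition of~\cite{VBKW20} and, as they do, the billboard argument of~\cite{HHR16}.

The closest non-private result is the high-probability bound $\Ot(\sqrt{SAT}+S^8A^3)$ of Zhou et al.~\cite{ZZFD26}. Our bound holds in expectation and has more logarithmic factors, but for constant $\eps$ and $\delta=1/\poly(T)$ its lower-order polynomial is smaller. We borrow several ideas from this literature. Reserving the end of an episode for exploration comes from~\cite{ZJD22,ZZFD26}. Exploring with stationary policies in a model whose frequent transitions are known to relative error $O(1/S)$ comes from~\cite{ZJD22}, which builds on~\cite{LWY21}. Our bonus has the monotone form of~\cite{ZJD21}, and our variance bounds are in the style of~\cite{CJJL21}. Replacing a deadline by a sum of memoryless phases is a device from option pricing~\cite{Car98}.

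Our private ratio estimator combines ideas from inverse sensitivity mechanisms~\cite{AD20,FDY22} and the choosing mechanism~\cite{BNS13}. As in user-level mean estimation~\cite{LSA21}, its error scales with the fluctuation of a user's contribution.

\section{Preliminaries}

\subsection{Markov Decision Processes}

An MDP has a set $\cS$ of $S\ge2$ states, a set $\cA$ of $A$ actions, a horizon $H$ and an initial distribution. Playing the pair $z=(s,a)$ produces a reward in $[0,1]$ and a next state, whose joint law is unknown and depends only on $z$. Let $v_n(s)$ be the optimal expected reward over $n$ steps from $s$. We assume
\[
v_H(s)\le1\qquad\text{for all }s\in\cS .
\]
This holds, in particular, if every $H$-step trajectory has total reward at most one.

Policies may be randomized and history-dependent. A \emph{rule} is a map $\cS\to\cA$. We write $J^\pi$ for the expected reward of policy $\pi$ in an episode and $J^*$ for the optimum. The regret is $\mathrm{Regret}(T)=\sum_{t\le T}(J^*-J^{P_t})$, where $P_t$ is the policy used in episode $t$.

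The agent replaces each reward $r$ by a Bernoulli bit $b$ with mean $r$. A play of $z$ then has an \emph{outcome} $o=(b,s')$ in $\cO=\{0,1\}\times\cS$, with law $p_z$. For a distribution $p$ and a function $f$ on $\cO$, we write $pf$ for the mean and $\sigma_p(f)$ for the standard deviation.

\subsection{Privacy in RL}

Each episode is an interaction with a new user. A user specifies an initial state and an arbitrary response (reward and next state) to every sequence of actions. After $T$ episodes the agent releases a policy. For a sequence of users $U$, let $\mathcal M_{-t}(U)$ consist of this policy and all actions outside episode $t$.

\begin{definition}[\cite{VBKW20}]
An agent is $(\eps,\delta)$-JDP if $\Pr[\mathcal M_{-t}(U)\in E]\le e^\eps\Pr[\mathcal M_{-t}(U')\in E]+\delta$ for every $t$, every event $E$, and all $U,U'$ that differ only in user $t$. It is $\eps$-JDP if this holds with $\delta=0$.
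\end{definition}

Privacy must hold for arbitrary users. Regret is measured on users who follow the MDP independently. We take $\eps,\delta\in(0,1]$ and assume $S^6A^3\ln(e/\delta)/\eps\le T$, since otherwise a fixed policy meets our bound.

\subsection{Probes and the Ratio Mechanism}\label{sec:probes}

For a sufficiently large absolute constant $C$, set
\begin{gather*}
\Gamma=100SAT,\qquad \iota=\lceil C\ln\Gamma\rceil,\qquad B=S^2A\iota^2,\\
\eps_0=\frac{\eps}{5B},\qquad \lambda=\left\lceil\frac{\iota^2\ln(e/\delta)}{\eps_0}\right\rceil,\qquad M_0=S\lambda\iota^4 .
\end{gather*}
None of these depends on $H$. The symbol $\lesssim$ hides absolute constants that do not depend on $C$, so a factor $\iota$ can absorb any of them.

Information passes between episodes only through \emph{probes}. A probe is opened between two episodes with a threshold $M\ge M_0$. From each later episode $t$ it extracts an \emph{increment} $g_t\in[-1,1]$. For each of its \emph{statistics}, of which there may be none, it also extracts a pair $(y_t,n_t)$ with $0\le y_t\le n_t$. The probe closes after the first episode at which
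\[
\textstyle\sum g_t+\mathrm{Lap}(8/\eps_0)\ \ge\ M+Z,
\]
where $Z\sim\mathrm{Lap}(4/\eps_0)$ is drawn once and the other noise is fresh each time. This is the AboveThreshold algorithm for sensitivity two, so the closing time is $\eps_0$-differentially private~\cite[Theorem 3.23]{DR14}. On closing, the probe applies the following mechanism to each statistic.

\paragraph{The mechanism \Ratio.}
The input is a list of pairs and an increasing function $\psi:[0,1]\to[-\infty,\infty)$. Append $\lambda$ pairs $(0,0)$. For $\ell=0,\dots,\lambda$, let $F_\ell(\theta)$ be the sum of the residuals $y_t-\theta n_t$ after discarding the $\ell$ smallest and the $\lambda-\ell$ largest. Define
\[
\theta_\ell=\min\{\theta\in[0,1]:F_\ell(\theta)\le0\},\qquad
\mathrm{sc}(i)=\#\{\ell:|\psi(\theta_\ell)-i|\le1\}\quad(i\in\mathbb Z).
\]
Give weight $e^{\eps_0\mathrm{sc}(i)}$ to each integer with positive score and weight $e^{\eps_0\lambda/2}$ to a symbol $\bot$. Output one of these with probability proportional to its weight.

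\begin{lemma}\label{lem:ratio}
\begin{enumerate}
\item[(a)] Let $Q,Q'$ be the output laws on lists that differ in one pair. Then $Q(i)\le e^{5\eps_0}Q'(i)$ on the support of $Q'$, and $Q$ has mass at most $\delta/B$ outside that support.
\item[(b)] Suppose $n_t\le c$ and $|y_t-pn_t|\le d$ for all $t$, and $N=\sum_tn_t\ge2\lambda c>0$. With $\hat p=\sum_ty_t/N$, every $\ell$ satisfies $|\theta_\ell-\hat p|\le2\lambda(d+c|\hat p-p|)/N$.
\item[(c)] If $|\psi(\theta_\ell)-x|\le1/2$ for all $\ell$, then with probability at least $1-e^{-\iota}$ the output is an integer within $3/2$ of $x$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:ratio}. The range of $\psi$ plays no role in these guarantees.

\section{The \PHF{} Algorithm}

The Private Horizon-Free algorithm (\PHF) has two components. \emph{Calibration} finds the scale $c_z$ of the largest number of times that a pair $z$ can be played in an episode. \emph{Optimistic planning} then estimates $p_z$ using only $O(\log\Gamma)$ different caps on a user's contribution, all within a factor $\poly(\Gamma)$ of $c_z$.

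\subsection{The Course of an Episode}

Each state carries a label, which moves from \emph{surveying} to \emph{filling} to \emph{ready}. If $H>\Gamma^8$, all states start as surveying, and we set
\[
m=\Gamma^5,\qquad q=\frac{m}{(1-2/\Gamma)H},\qquad \kappa=\frac{\Gamma^4}{H}.
\]
If $H\le\Gamma^8$, calibration is skipped: all states start as ready, every $c_z$ equals $1$, and $m=H$, $q=1$.

An episode begins with a \emph{main part}. A phase counter $j$ starts at $m$ and drops by one with probability $q$ after each step, independently of everything else. While $j>0$ and the current state $s$ is ready, the agent plays $\pi_j(s)$, where the rules $\pi_j$ come from the planner. If the agent finds itself in a state that is not ready while $j>0$, it starts an \emph{excursion} from that state. In an excursion it follows one fixed rule and stops with probability $\kappa$ after each step.

Any steps left after the counter reaches zero or the excursion stops use a fixed action and are ignored. The \emph{record} of the episode consists of the main part and the excursion, cut off at step $H$. It is passed to all open probes.

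\subsection{Calibration}

A \emph{link} is a triple $e=(s,a,s')$ with $s'\ne s$, and $w(e)$ is its transition probability. Each link has a \emph{link probe}, opened at the start with threshold $M_0$. For this probe, $g_t=y_t$ indicates whether $e$ occurs in the record. The number $n_t$ counts the plays of $(s,a)$ up to and including the first occurrence of $e$, or all its plays if $e$ does not occur. We use $\psi(\theta)=3S\ln\theta$. Once the probe closes, the link is \emph{known}, and output $i$ gives the estimate $\hat w(e)=\exp(i/(3S))$. We set $\hat w(e)=0$ before closing, or if the output is $\bot$.

For nonnegative link weights $w'$ and a rule $\pi$, let $L$ be the matrix with off-diagonal entries $-w'(s,\pi(s),s')$ and zero row sums. Define
\[
G^\pi_{w'}=(\kappa I+(1-\kappa)L)^{-1},\qquad R^\pi_{w'}(x,s)=G^\pi_{w'}(x,s)/G^\pi_{w'}(s,s).
\]
When $w'$ comes from an MDP, these are the expected number of steps played in $s$ by an excursion from $x$, and the probability that there is such a step. For any $w'$, the function $R=R^\pi_{w'}(\cdot,s)$ solves
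\[
R(s)=1,\qquad R(x)=\frac{(1-\kappa)\sum_{x'}w'(x,\pi(x),x')R(x')}{\kappa+(1-\kappa)\sum_{x'}w'(x,\pi(x),x')}\quad(x\ne s).
\]
These are discounted policy evaluation equations that do not involve $\pi(s)$. Hence one rule maximizes $R(x)$ for all $x$ at once, and linear programming finds it. The \emph{explorer} $\pi^z$ of $z=(s,a)$ is such a rule for the weights $\hat w$, with $\pi^z(s)=a$. It also maximizes $G^\pi_{\hat w}(s,s)$ subject to $\pi(s)=a$, because
\[
1/G^\pi_{\hat w}(s,s)=\kappa+(1-\kappa)\textstyle\sum_{x}\hat w(s,a,x)\bigl(1-R^\pi_{\hat w}(x,s)\bigr).
\]

\paragraph{Surveying.}
An excursion from a surveying state $s$ follows the current explorer of a uniformly random pair in $\cS\times\cA$. The state has a \emph{survey probe}, opened at the start with threshold $M_0$ and no statistics. In an episode with an excursion from $s$, its increment is
\[
\frac1{4000SA}-\mathbf 1\{\text{the excursion contains an unknown link}\}.
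\]
In other episodes the increment is zero. When this probe closes, $s$ becomes filling. For each $z=(s,a)$ we then store a copy of the current explorer $\pi^z$, and let $c_z\in\{1,2,4,\dots\}$ be the least power of two that is at least $G^{\pi^z}_{\hat w}(s,s)$.

\paragraph{Filling.}
An excursion from a filling state $s$ follows the stored explorer of the first pair $z=(s,a)$ whose row probe $(z,c_z,M_0)$, defined next, is still open. When all $A$ of these probes have closed, $s$ becomes ready.

\subsection{Optimistic Planning}

As soon as $c_z$ is set, we open a \emph{row probe} $(z,c,M)$ for every cap $c$ and threshold $M$ with
\[
c\in\{1,2,4,\dots\}\cap[c_z\Gamma^{-2},c_z\Gamma^9],\qquad M\in\{2^iM_0:0\le i\le\log_2T\}.
\]
The probe accepts the first $c$ plays of $z$ in each record, or all of them if there are fewer. If it accepts $n_t$ plays, its increment is $n_t/c$. It has one statistic for each outcome $o$, in which $y_t$ counts the accepted plays with outcome $o$. Put
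\[
\eta=\frac{\lambda\iota^2}{M},\qquad \psi(\theta)=\frac{\sqrt{1+c\theta}}{\eta},\qquad
\rho=\sqrt{\frac{\iota}{Mc}}+\eta\sqrt{\frac Sc},\qquad \zeta=\frac{S\eta}{c}.
\]
From the outputs $i_o$, form $\bar p_o=\max\{0,((i_o\eta)^2-1)/c\}$ and normalize $\bar p$ to a distribution $\tilde p$. The probe then provides the following \emph{upper estimate} for $z$:
\begin{equation}\label{eq:Phi}
\Phi(f)=\tilde pf+\iota\rho\max\{\sigma_{\tilde p}(f),3\iota\rho\}+\iota\zeta,\qquad f\in[0,3]^{\cO}.
\end{equation}
It provides nothing if some output is $\bot$ or if $\bar p=0$. The function $\Phi$ is nondecreasing and $1$-Lipschitz in the maximum norm. Indeed, its gradient is $\tilde p$ where $\sigma_{\tilde p}(f)<3\iota\rho$. On the other branch it has entries $\tilde p_o(1+\iota\rho(f_o-\tilde pf)/\sigma_{\tilde p}(f))$, which also form a probability vector.

Let $\xi=1/(m\Gamma)$ and $\cG=\{0,\xi,2\xi,\dots,2\}^{\cS}$. For $W,u\in[0,2]^{\cS}$ put $f_{W,u}(b,s')=b+(1-q)W(s')+qu(s')$. Given $u\in\cG$, the equation
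\begin{equation}\label{eq:plan}
W(s)=\max_a\min\Bigl\{2,\ \min_{\Phi\text{ available for }(s,a)}\Phi(f_{W,u})\Bigr\}
\end{equation}
has a unique solution in $[0,2]^{\cS}$, because its right side is a $(1-q)$-contraction. An empty minimum is $+\infty$. The \emph{planning map} sends $u$ to the maximizing rule, with ties broken by index, together with $W$ rounded up to $\cG$. Starting from $u_0=0$, we apply this map to $u_{j-1}$ to obtain $(\pi_j,u_j)$ for $j=1,\dots,m$. We write $\Vt_j$ for the unrounded solution and set $\Vt_0=0$.

The labels, the explorers in use and the planning map make up the \emph{program} of an episode. A program specifies a policy, and it changes only when a probe closes. At the end the agent releases the policy of a uniformly random episode.

\section{Privacy Analysis of \PHF}

We call the sequence of $T$ programs the \emph{schedule}. The \emph{episode coins} are the random numbers used within episodes, for reward bits, phase counters and excursions. We draw them in advance.

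\begin{theorem}\label{thm:approx}
For every value of the episode coins, the schedule of \PHF{} is $(\eps,\delta)$-differentially private. Consequently \PHF{} is $(\eps,\delta)$-JDP.
\end{theorem}

\begin{proof}
There are fewer than $S^2A$ link probes, at most $S$ survey probes, and $O(SA\log^2\Gamma)$ row probes with $2S$ statistics each. So every run makes at most $B$ calls to AboveThreshold and \Ratio.

Fix the episode coins, and let $\tau$ be a transcript listing all closing times and outputs. It determines every program and every opening time. Together with user $t$, it determines the record of episode $t$. By induction on episodes, the run produces $\tau$ exactly when each call, given the records determined by $\tau$, behaves as $\tau$ says. The calls use independent noise, so the probability of $\tau$ is a product with one factor per call.

With $\tau$ fixed, replacing $U$ by $U'$ changes one record. Each factor under $U$ is therefore at most $e^{5\eps_0}$ times the factor under $U'$, unless it belongs to an output of \Ratio{} that is impossible under $U'$. Given the history before a call, both of its input lists are determined. By Lemma~\ref{lem:ratio}(a) and a union bound, such an output occurs with probability at most $\delta$ under $U$. Since $5B\eps_0=\eps$, the transcript, and hence the schedule, is $(\eps,\delta)$-private.

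The actions outside episode $t$ are a function of the schedule, the coins and the other users. The released policy is sampled from the schedule. Averaging over the coins gives JDP; this last step is the billboard argument~\cite{HHR16}.
\end{proof}

\subsection{Pure Privacy}

A private mechanism with a small range can be made purely private by mixing it with the uniform distribution. This folklore observation cannot be applied to our transcript, whose range grows with $H$. It can be applied to the schedule.

\begin{lemma}\label{lem:count}
For each $S,A,H,T$ there is a set $\Sigma$ of schedules that contains every schedule \PHF{} can produce, for all $\eps$, $\delta$ and users, and satisfies $\ln|\Sigma|\le\poly(S,A,\iota)$.
\end{lemma}

\begin{proof}
We combine two facts, as in~\cite{GJ95}. First, consider an existential formula over the reals with $d$ free variables, $k$ quantified variables and $n$ polynomials of degree at most $D\ge2$. It is equivalent to a quantifier-free formula with $(nD)^{O(kd)}$ polynomials of degree $(nD)^{O(k)}$~\cite{Ren92}. Second, $N$ polynomials of degree $D$ in $d$ variables have at most $(O(ND))^d$ sign patterns in $\{-,0,+\}^N$~\cite{War68,PR93}.

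The planning map is determined by the parameters $(\tilde p,\iota\rho,\iota\zeta)$ of at most $\iota^2$ upper estimates per pair. A missing estimate can be represented by $\iota\zeta=2$. This gives $d=O(S^2A\iota^2)$ real parameters.

Fix $u,u'\in\cG$ and a rule $\pi$. The statement that the map sends $u$ to $(\pi,u')$ is an existential formula in these parameters. We quantify over $W$ and over one variable for each standard deviation, maximum and minimum in \eqref{eq:Phi} and \eqref{eq:plan}. We assert their defining relations, that $\pi$ is the first maximizer, and that $u'-\xi<W\le u'$. This takes $\poly(S,A,\iota)$ variables and polynomials of bounded degree. The horizon enters only through the coefficients.

Since $m\le\Gamma^8$, there are at most $(3\Gamma^9)^{2S}A^S$ such statements. Eliminate the quantifiers in each. The signs of the resulting polynomials determine the planning map, and both their number and their degrees are at most $\exp(\poly(S,A,\iota))$. So there are at most $\exp(\poly(S,A,\iota))$ planning maps.

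The rest of a program consists of $S$ labels and at most $SA+S$ rules. Thus the number $n_P$ of programs obeys a bound of the same form. Let $\Sigma$ be the set of sequences of $T$ programs with at most $B$ changes. Then $|\Sigma|\le(Tn_P)^{B+1}$.
\end{proof}

The algorithm \PHFz{} tosses a coin before the first episode. With probability $1/T$ it follows a uniformly random schedule from $\Sigma$. Otherwise it runs \PHF{} with $\delta=\eps/(T|\Sigma|)$, keeping the transcript secret. In both cases it releases the policy of a random episode.

\begin{theorem}\label{thm:pure}
\PHFz{} is $\eps$-JDP.
\end{theorem}

\begin{proof}
Fix the episode coins and a schedule in $\Sigma$. Let $Q$ and $Q'$ be its probabilities under \PHF{} on $U$ and $U'$. Theorem~\ref{thm:approx} gives
\[
\Bigl(1-\frac1T\Bigr)Q+\frac1{T|\Sigma|}\le e^\eps\Bigl(1-\frac1T\Bigr)Q'+\frac{1+\eps}{T|\Sigma|}
\le e^\eps\Bigl[\Bigl(1-\frac1T\Bigr)Q'+\frac1{T|\Sigma|}\Bigr].
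\]
So the schedule is $\eps$-differentially private, and the billboard argument applies as before.
\end{proof}

\section{PAC and Regret Analysis of \PHF}

\begin{theorem}[Regret bound]\label{thm:regret}
For every horizon $H$, \PHF{} satisfies
\[
\E[\mathrm{Regret}(T)]=\Ot\left(\sqrt{SAT}+\frac{S^6A^3\log(e/\delta)}{\eps}\right),
\]
and \PHFz{} satisfies $\E[\mathrm{Regret}(T)]=\Ot(\sqrt{SAT}+\poly(S,A)/\eps)$. If \eqref{eq:plan} is solved approximately by value iteration, \PHF{} keeps its privacy and regret guarantees and uses $\poly(S,A,H,T)$ real arithmetic operations.
\end{theorem}

The expected suboptimality of the released policy is the expected regret divided by $T$. This gives a sample complexity bound.

\begin{corollary}[PAC guarantee]
Under $\eps$-JDP, a policy that is $\alpha$-optimal with probability $9/10$ can be learned from $SA/\alpha^2+\poly(S,A)/(\alpha\eps)$ episodes, up to factors polylogarithmic in $S$, $A$, $1/\alpha$ and $1/\eps$.
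\end{corollary}

\paragraph{Proof Sketch.}
The full proof of Theorem~\ref{thm:regret} is in Appendix~\ref{app:regret}. The phase counter changes the optimal value by at most $1/T$. It leaves only $\poly(\Gamma)$ optimal value functions, so a union bound over them does not involve $H$.

If some policy started at $s$ is likely to meet an unknown link, then a random explorer meets one with probability $\Omega(1/(SA))$. A link becomes known after about $M_0$ encounters, however small its probability. Surveying therefore takes $O(S^3A^2M_0)$ excursions in total, which is the lower-order term of the theorem. Once it ends at $s$, a main part is unlikely to play $z=(s,a)$ more than $\Gamma^8c_z$ times.

We then group episodes by how often they play $z$, up to a factor of two. In the $k$-th episode of a group, the row probe with the matching cap has statistical error of order $1/\sqrt k$ and privacy error of order $M_0/k$, summed over the episode. There are only $O(\log\Gamma)$ groups, apart from episodes with fewer than $c_z/\Gamma^2$ plays. For those, the estimate obtained during filling is already accurate enough.

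\section{Lower Bounds}

Contextual bandits embed in our model for every $H$, by moving to an absorbing state after one step. Regret $\Omega(\sqrt{SAT})$ is therefore unavoidable for $A\ge2$ and $T\ge SA$. Two-armed bandits already force regret $\Omega(\min\{T,1/\eps\})$ under JDP with $\delta\le1/(100T)$~\cite{Luu26}.

We now show that horizon independence under pure privacy fails with a second player. In a zero-sum Markov game, two players act simultaneously and observe all past states and actions. The learner controls both players during training and then releases a possibly history-dependent strategy for the maximizer. A strategy is $\alpha$-optimal if its reward against every opponent is at least the value of the game minus $\alpha$.

\begin{theorem}\label{thm:games}
For every sufficiently large $H$ there is a family of time-homogeneous zero-sum games with three states, two actions per player and total reward at most one, with the following properties. Without privacy, one episode suffices to find a $1/4$-optimal strategy with probability $9/10$. Any $\eps$-JDP learner that finds one with probability $1/2$ on every game in the family needs $\Omega(\log\log H/\eps)$ episodes.
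\end{theorem}

\begin{proof}
Let $\mu=1/(2\sqrt H)$, and let $p$ range over the numbers $81^{-2k}$ in $[H^{-1/4},1]$. There are $K=\Theta(\log H)$ of them. Game $p$ starts in a live state and has two absorbing states, won and lost. Entering won pays one, and there are no other rewards. Each player chooses a bit. If the bits differ, the game is won with probability $\mu$. If both are $0$, it is lost with probability $\mu/(9p)$. If both are $1$, it is lost with probability $\mu p/9$. Otherwise it stays live.

Suppose the maximizer plays $0$ with probability $p/(1+p)$ at each step. Whatever the opponent plays, a win is nine times as likely as a loss, and absorption has probability at least $\mu p/2\ge H^{-3/4}/4$. The value is therefore at least $0.89$ for large $H$. If both players always play $0$, the absorption time is geometric with mean $9p/\mu\le18\sqrt H$. With probability at least $79/81$ it is strictly within a factor $81$ of this mean, which identifies $p$. This proves the first property.

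Now take $p'<p$ in the family and any strategy of the maximizer. Put $x=\sqrt{pp'}$, so that $p/x=x/p'\ge81$. Let the opponent play $0$ with probability $x/(1+x)$, independently at each step. Run the two games with the same actions and the same uniform random number at each step, until one is absorbed. A win up to that point happens in both games at once.

If the maximizer plays $0$, a win has probability $\mu/(1+x)$, while a loss in game $p'$ has probability $\mu x/(9p'(1+x))$. If it plays $1$, a win has probability $\mu x/(1+x)$, while a loss in game $p$ has probability $\mu p/(9(1+x))$. In each case the loss is at least nine times as likely. Hence both games are won with probability at most $0.1$, and one of the two winning probabilities is at most $0.55$. No strategy is $1/4$-optimal in two games of the family.

We finish with a packing argument~\cite{HT10}. The released strategy is $\eps$-differentially private, so its laws under any two games agree within a factor $e^{\eps T}$. Under any one game, each of the $K$ disjoint sets of $1/4$-optimal strategies has probability at least $e^{-\eps T}/2$. Thus $T\ge\ln(K/2)/\eps$.
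\end{proof}

\section{Conclusion}

Protecting a user's entire episode costs an additive amount of regret that does not depend on the episode's length, even under pure privacy. With two players, pure privacy does have a cost that grows with the horizon. We leave open the optimal polynomial in $S$ and $A$, whether the pure guarantee can be achieved in polynomial time, and whether complete independence of the horizon is possible under local privacy.

\appendix

\section{The Ratio Mechanism. Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

Each $F_\ell$ is continuous with $F_\ell(0)\ge0\ge F_\ell(1)$, so $F_\ell(\theta_\ell)=0$. Also $F_\ell\le F_{\ell+1}$, so $\theta_0\le\dots\le\theta_\lambda$.

(a) Use primes for the second list. Replacing one residual moves each order statistic by at most one position. Hence $F_{\ell-1}\le F'_\ell\le F_{\ell+1}$, and so $\theta_{\ell-1}\le\theta'_\ell\le\theta_{\ell+1}$, for $0<\ell<\lambda$. The indices counted by $\mathrm{sc}(i)$ are consecutive, and all but the first and last are also counted by $\mathrm{sc}'(i)$. By symmetry, $|\mathrm{sc}(i)-\mathrm{sc}'(i)|\le2$.

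At most $3(\lambda+1)$ integers have positive score. Those with positive score on one list and zero score on the other therefore have total weight at most
\[
3(\lambda+1)e^{2\eps_0}\le\delta_0e^{\eps_0\lambda/2},\qquad\text{where }\delta_0=\delta\eps_0/2 .
\]
The inequality follows from the choice of $\lambda$ and from $1/\eps_0\le5BT$. Comparing with the weight of $\bot$, these integers have probability at most $\delta_0\le\delta/B$. The total weights $\Lambda,\Lambda'$ satisfy $(1-\delta_0)\Lambda'\le e^{2\eps_0}\Lambda$, so $\Lambda'\le e^{3\eps_0}\Lambda$. On the common support the individual weights agree within $e^{2\eps_0}$, which proves the claim.

(b) The sum of all residuals at $\theta_\ell$ is $N(\hat p-\theta_\ell)$. It differs from $F_\ell(\theta_\ell)=0$ by $\lambda$ residuals, each at most $d+c|\hat p-p|+c|\theta_\ell-\hat p|$ in absolute value. Rearrange using $\lambda c\le N/2$.

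(c) The integer nearest to $x$ has score $\lambda+1$, so $\bot$ has probability at most $e^{-\eps_0\lambda/2}\le e^{-\iota}$. Every integer with positive score is within $3/2$ of $x$. \qed

\section{Regret Analysis. Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We analyze the \emph{idealized process}, in which main parts and excursions are not cut off at step $H$. We call an event \emph{likely} if it fails with probability at most $(\Gamma\iota)^{O(1)}e^{-\iota}$. We use two observations throughout.

First, by the Laplace tail bound, the following event is likely:
\begin{equation}\label{eq:thr}
\parbox{0.85\textwidth}{For every probe, the sum of increments is at most $M+\lambda$ at all times up to and including closing, and it is at least $M-\lambda$ at closing.}
\end{equation}
Note that $\lambda\le M/2$. Second, a link probe or row probe decides whether to count a play of $z$ before the outcome is drawn. Conditionally on the history at its opening, the outcomes it counts therefore form a prefix of an i.i.d.\ sequence with law $p_z$.

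\subsection{The Phase Counter}

Let $V_j(s)$ be the optimal expected reward from state $s$ until the counter, started at $j$, reaches zero. With $f^*_j=f_{V_j,V_{j-1}}$ we have $V_0=0$ and $V_j(s)=\max_ap_{s,a}f^*_j$.

\begin{lemma}\label{lem:clock}
We have $0\le V_j\le2$. An idealized episode exceeds $H$ steps with probability at most $2\Gamma^{-3}$. For every program $P$,
\[
J^*-J^P\le\E V_m(s_1)-\E[\text{reward of the idealized main part under }P]+1/T.
\]
\end{lemma}

\begin{proof}
If $H\le\Gamma^8$, then $V_j=v_j$ and the claims are immediate. Otherwise let $D$ be the time the counter needs to reach zero. It has mean $(1-2/\Gamma)H$ and variance at most $m/q^2\le H^2/\Gamma^5$. By Chebyshev's inequality, it lies within $H/\Gamma$ of its mean except with probability $\Gamma^{-3}$. By Markov's inequality, an excursion lasts more than $H/\Gamma$ steps with probability at most $\Gamma^{-3}$. This proves the second claim. Conditioning on the counter gives $V_j(s)\le\E v_D(s)\le\E\lceil D/H\rceil\le2$.

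Next we compare nearby horizons; a similar estimate appears in~\cite{ZZFD26}. The numbers $d_n=\|v_{n+1}-v_n\|_\infty$ are nonincreasing, because the Bellman operator is nonexpansive. Let $H'=\lfloor(1-3/\Gamma)H\rfloor$. Since $v_n$ is nondecreasing in $n$, we have $\sum_{n<H'}d_n\le\sum_sv_{H'}(s)\le S$. Thus $d_n\le S/H'$ for $n\ge H'$, and $v_H-v_{H'}\le8S/\Gamma$.

Running the optimal $H'$-step policy now shows $V_m\ge(1-\Gamma^{-3})v_{H'}\ge v_H-8S/\Gamma-\Gamma^{-3}$. Cutting off a main part at step $H$ loses at most $2\Pr[D>H]\le2\Gamma^{-3}$ in expectation. These errors add up to less than $1/T$.
\end{proof}

\subsection{Calibration}

In this subsection $H>\Gamma^8$. We call $\hat w$ \emph{accurate} if $|\ln(\hat w(e)/w(e))|\le1/(2S)$ for every known link $e$.

\begin{lemma}\label{lem:links}
It is likely that $\hat w$ is accurate at all times.
\end{lemma}

\begin{proof}
Fix a link with probability $w$. If $w=0$, its probe never closes, by \eqref{eq:thr}. Otherwise consider the gaps between occurrences of the link in the i.i.d.\ sequence that its probe reads. After multiplication by $w$, they are independent, have mean one, and exceed $1+x$ with probability at most $e^{-x}$. It is likely that each of the first $3M_0$ gaps is at most $2\iota/w$. By Bernstein's inequality, it is also likely that the first $k$ gaps add up to $(k\pm O(\sqrt{M_0\iota}))/w$ for every $k\le3M_0$.

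At closing, $Y=\sum_ty_t$ lies in $[M_0/2,2M_0]$, and $N=\sum_tn_t$ lies between the sums of the first $Y$ and the first $Y+1$ gaps. So $\hat p=Y/N=w(1\pm O(\sqrt{\iota/M_0}))$. The plays counted in one episode lie within one gap. Lemma~\ref{lem:ratio}(b) therefore applies with $p=w$, $c=2\iota/w$ and $d=2\iota$. It gives
\[
|\theta_\ell/w-1|\lesssim\sqrt{\iota/M_0}+\lambda\iota/M_0\lesssim1/(S\iota),
\]
where we used $\lambda\ge S$. Hence $|\psi(\theta_\ell)-\psi(w)|\le1/2$, and Lemma~\ref{lem:ratio}(c) completes the proof.
\end{proof}

Let $\Theta(x)$ be the supremum, over all policies, of the probability that an excursion from $x$ contains an unknown link. It can only decrease as links become known. Let $U_z$ be the supremum, over policies and starting states, of the expected number of plays of $z=(s,a)$ in an excursion. It is finite and is attained by starting at $s$.

\begin{lemma}\label{lem:explorer}
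Suppose $\hat w$ is accurate.
\begin{enumerate}
\item[(a)] If $\Theta(x)>1/2$, an excursion from $x$ with a uniformly random explorer contains an unknown link with probability at least $1/(2000SA)$.
\item[(b)] Suppose $\Theta(s)\le1/2$. Let $z=(s,a)$ and $\hat G=G^{\pi^z}_{\hat w}(s,s)$. Then $U_z\le2e\hat G$, and an excursion from $s$ under $\pi^z$ plays $z$ at least $\hat G/(2e)$ times in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a \emph{modified MDP} in which an unknown link leaves the state unchanged and raises a flag. Its link weights $w^\circ$ equal $w$ on known links and zero on the others. It can be coupled to agree with the true MDP until the first flag.

By the matrix-forest theorem~\cite{CS97}, each entry of $G^\pi_{w'}$ is a ratio of two polynomials in $w'$ with nonnegative coefficients and degree less than $S$. So the entries of $G^\pi_{\hat w}$ and $G^\pi_{w^\circ}$ agree within a factor $e$, for every rule $\pi$. For $z=(s,a)$, let $R^*$ and $G^*$ be the maxima of $R^\pi_{w^\circ}(x,s)$ and $G^\pi_{w^\circ}(s,s)$ over rules with $\pi(s)=a$. The explorer maximizes both quantities for $\hat w$, so
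\[
R^{\pi^z}_{w^\circ}(x,s)\ge e^{-4}R^*,\qquad G^\circ:=G^{\pi^z}_{w^\circ}(s,s)\ge\hat G/e\ge e^{-2}G^*.
\]
Discounted problems have optimal rules. In the modified MDP, any policy started at $x$ therefore plays a step in $s$ with probability at most $R^*$. From there it plays $z$ at most $G^*$ times in expectation.

(a) Let $\gamma$ be the total probability of the unknown links out of $z$. Any policy started at $x$ raises a flag at $z$ with probability at most $R^*\min\{1,\gamma G^*\}$. Let $\beta$ be the probability that $\pi^z$, started at $s$, raises a flag at $z$. The expected number of such flags is $\gamma G^\circ$. Restarting after the first one gives $\gamma G^\circ\le\beta(1+\gamma G^\circ)$, so $\beta\ge\min\{1,\gamma G^\circ\}/2$.

Thus, from $x$, the explorer $\pi^z$ raises a flag with at least $e^{-6}/2$ times the probability that any policy raises one at $z$. Summing over $z$, a random explorer raises a flag with probability at least $e^{-6}\Theta(x)/(2SA)\ge1/(2000SA)$.

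(b) The number of plays of $z$ up to and including the first flag has the same law in both MDPs. Splitting at that flag in the true MDP gives $U_z\le G^*+U_z/2$, so $U_z\le2G^*\le2e\hat G$. Under $\pi^z$ in the modified MDP, the plays after the first flag contribute at most $G^\circ/2$ to the expectation. The earlier plays therefore contribute at least $G^\circ/2\ge\hat G/(2e)$.
\end{proof}

\begin{lemma}\label{lem:calib}
It is likely that there are $O(S^3A^2M_0)$ excursions in total, and that $U_z\le6c_z$ whenever $c_z$ is set. Outside a further event of probability $\Gamma^{-2}$, no main part plays any pair $z$ more than $\Gamma^8c_z$ times in its first $H$ steps.
\end{lemma}

\begin{proof}
Put $\vartheta=1/(4000SA)$ and consider the survey probe of $s$. Suppose that $\hat w$ is accurate and $\Theta(s)>1/2$. By Lemma~\ref{lem:explorer}(a), an excursion from $s$ has $\E e^{g_t}\le e^{\vartheta}(1-2\vartheta(1-1/e))\le1$. So $\exp(\sum g_t)$ is a supermartingale for as long as these two conditions hold. By Ville's inequality, the sum reaches $M_0-\lambda\ge\iota$ during that time with probability at most $e^{-\iota}$. With \eqref{eq:thr} and Lemma~\ref{lem:links}, it is therefore likely that $\Theta(s)\le1/2$ when the probe closes. Lemma~\ref{lem:explorer}(b) then gives $U_z\le6c_z$.

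Each excursion that contains an unknown link adds one to an open link probe. By \eqref{eq:thr}, there are at most $2S^2AM_0$ of them. Applying \eqref{eq:thr} to the survey probes and summing over states bounds the number of surveying excursions by $(2SM_0+2S^2AM_0)/\vartheta\lesssim S^3A^2M_0$.

In a filling excursion for $z$, the number $n$ of plays of $z$ is geometric with some mean $\mu\ge1$. Lemma~\ref{lem:explorer}(b) gives $c_z\le11\mu$. Hence
\[
\E\min\{n,c_z\}=\mu\bigl(1-(1-1/\mu)^{c_z}\bigr)\ge\frac{c_z}{1+c_z/\mu}\ge\frac{c_z}{12}.
\]
By a Chernoff bound and \eqref{eq:thr}, it is likely that the probe $(z,c_z,M_0)$ closes within $50M_0$ such excursions. This accounts for at most $50SAM_0$ more.

Finally, an excursion lasts at least $\lfloor1/\kappa\rfloor$ steps with probability at least $1/4$. So any policy plays $z$ at most $4U_z$ times in expectation in any window of that length. At most $3\Gamma^4$ windows cover $H$ steps. By Markov's inequality, more than $12\Gamma^7U_z$ plays occur with probability at most $\Gamma^{-3}$. Take a union bound over pairs and episodes, and use $72\le\Gamma$.
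\end{proof}

When $H\le\Gamma^8$, there are no excursions and the bound $\Gamma^8c_z$ holds trivially.

\subsection{Error Bounds and Optimism}

\begin{lemma}\label{lem:row}
It is likely that every row probe that closes provides an upper estimate with the following properties. Write $p=p_z$ and $\sigma=\sigma_p$. For all $1\le j\le m$ and $f\in[0,3]^{\cO}$,
\begin{align}
\Phi(f^*_j)&\ge pf^*_j,\label{eq:opt}\\
\Phi(f)-pf&\lesssim\iota^2\bigl(\rho\,\sigma(f^*_j)+\sqrt\zeta\,\sigma(f-f^*_j)+\zeta\bigr).\label{eq:width}
\end{align}
\end{lemma}

\begin{proof}
We have $\iota/M\le\eta\le1/(S\iota^2)$, and hence $\rho\le2\sqrt\zeta$. By \eqref{eq:thr}, the probe accepts between $Mc/2$ and $2Mc$ plays. Let $\hat p$ be their empirical distribution. Apply the maximal form of Bernstein's inequality to the first $2Mc$ terms of the i.i.d.\ sequence. It is likely that
\begin{equation}\label{eq:bern}
|(\hat p-p)f|\lesssim\sigma(f)\sqrt{\iota/(Mc)}+\iota/(Mc)
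\end{equation}
whenever $f$ is the indicator of an outcome or one of the $m\le\Gamma^8$ functions $f^*_j$. Put $\phi(x)=\sqrt{1+cx}$. The same inequality within each episode makes it likely that $|y_t-p_on_t|\lesssim\iota\phi(p_o)$ for every episode and outcome $o$.

By \eqref{eq:bern}, $c|\hat p_o-p_o|\le\phi(p_o)/2$, so $\phi(\hat p_o)$ and $\phi(p_o)$ agree within a factor of two. Lemma~\ref{lem:ratio}(b) gives $|\theta_\ell-\hat p_o|\lesssim\lambda\iota\phi(p_o)/(Mc)$. Therefore
\[
|\psi(\theta_\ell)-\psi(\hat p_o)|\le\frac{c|\theta_\ell-\hat p_o|}{\eta\,\phi(\hat p_o)}\lesssim\frac1\iota .
\]
By Lemma~\ref{lem:ratio}(c), it is likely that $|i_o\eta-\phi(\hat p_o)|\le3\eta/2$ for all $o$. Then
\begin{equation}\label{eq:noise}
|\bar p_o-\hat p_o|\lesssim\eta\phi(p_o)/c\le\eta/c+\eta\sqrt{p_o/c}.
\end{equation}
In particular, $\sum_o\bar p_o\in[1/2,2]$.

For $|f|\le3$ put $\bar f=f-pf$. Since $(\tilde p-p)f=\bar p\bar f/\sum_o\bar p_o$, inequality \eqref{eq:noise} and Cauchy--Schwarz give
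\[
|(\tilde p-p)f|\lesssim|(\hat p-p)f|+\eta\sqrt{S/c}\,\sigma(f)+\zeta .
\]
For $f=f^*_j$, bound the first term by \eqref{eq:bern} directly. For general $f$, write it as $|\sum_o(\hat p_o-p_o)\bar f_o|$, apply \eqref{eq:bern} to each outcome, and use Cauchy--Schwarz. We obtain
\begin{equation}\label{eq:two}
|(\tilde p-p)f^*_j|\lesssim\rho\,\sigma(f^*_j)+\zeta,\qquad|(\tilde p-p)f|\lesssim\sqrt\zeta\,\sigma(f)+\zeta .
\end{equation}

Inequalities \eqref{eq:bern} and \eqref{eq:noise} also give $|\bar p_o-p_o|\le p_o/2+O(\eta/c)$. Hence $\tilde p_o\lesssim p_o+\eta/c$ and $p_o\lesssim\tilde p_o+\eta/c$. A variance is at most the second moment about any point, so
\begin{equation}\label{eq:var}
\sigma_{\tilde p}(f)\lesssim\sigma(f)+\sqrt\zeta,\qquad\sigma(f)\lesssim\sigma_{\tilde p}(f)+\sqrt\zeta .
\end{equation}
Now $pf^*_j-\tilde pf^*_j\lesssim\rho\,\sigma_{\tilde p}(f^*_j)+\zeta$, which proves \eqref{eq:opt}. For \eqref{eq:width}, apply \eqref{eq:two} to $f^*_j$ and to $f-f^*_j$. Bound the bonus in \eqref{eq:Phi} using \eqref{eq:var}, the inequality $\sigma(f)\le\sigma(f^*_j)+\sigma(f-f^*_j)$, and $\rho\le2\sqrt\zeta$.
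\end{proof}

Call an episode \emph{optimistic} if all upper estimates available at its start satisfy \eqref{eq:opt}. Put $\tilde f_j=f_{\Vt_j,\Vt_{j-1}}$. In an optimistic episode,
\begin{equation}\label{eq:props}
V_j\le\Vt_j\le2,\qquad \Vt_j(s)\le\Phi(\tilde f_j)+2q\xi\quad\text{for every }\Phi\text{ available for }(s,\pi_j(s)).
\end{equation}
For the first claim, suppose inductively that $u_{j-1}\ge V_{j-1}$. By monotonicity and \eqref{eq:opt}, the right side of \eqref{eq:plan} at $W=V_j$ is at least $V_j$. Iterating shows that the fixed point is at least $V_j$. The second claim holds because rounding changes the argument of $\Phi$ by at most $q\xi$.

We use nothing about the planner beyond \eqref{eq:props}. Value iteration started from the constant $2$ stays above the fixed point, and after $\lceil q^{-1}\ln(2/(q\xi))\rceil$ iterations its residual is at most $q\xi$. That iterate and its greedy rule also satisfy \eqref{eq:props}. Since $1/q\le H$, and each $F_\ell$ is piecewise linear with polynomially many pieces, this version of \PHF{} runs in polynomial time. The proof of Theorem~\ref{thm:approx} applies to it unchanged.

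\subsection{Optimality Gap}

Fix an episode and condition on the past. Let $s_h,j_h,z_h,b_h$ be the state, counter, pair and reward bit at step $h$ of the main part. Define
\[
e_h=\bigl(\Vt_{j_h}(s_h)-p_{z_h}\tilde f_{j_h}\bigr)_+,\qquad
\sigma_h=\sigma_{p_{z_h}}(f^*_{j_h}),\qquad
\nu_h=\sigma_{p_{z_h}}(\tilde f_{j_h}-f^*_{j_h}).
\]
Let $\tau$ be the first $h$ at which the main part has ended or $\sum_{i<h}e_i\ge1$. Put $X=\sum_{h<\tau}e_h\le3$, and let $I$ indicate that the episode has an excursion. The time $\tau$ has finite mean and all increments below are bounded, so optional stopping applies.

\begin{lemma}\label{lem:gap}
It is likely that $\sum_h\sigma_h^2\lesssim\iota$. If the episode is optimistic and has program $P$, then
\[
J^*-J^P\le3\E[X+I]+1/T,\qquad\E\sum_{h<\tau}\nu_h^2\le8\E[X+I].
\]
\end{lemma}

\begin{proof}
Write $\E_h$ for expectation given the history before the outcome of step $h$. Any adapted process $(x_h)$ satisfies
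\begin{equation}\label{eq:sq}
\E_h(x_{h+1}-x_h)^2=\E_hx_{h+1}^2-x_h^2+2x_h(x_h-\E_hx_{h+1}).
\end{equation}
First take $x_h=V_{j_h}(s_h)$, a supermartingale with values in $[0,2]$. The value of $f^*_{j_h}$ at the outcome is the average of $b_h+x_{h+1}$ over the counter's move. So $\sigma_h^2\le2\E_hb_h+2\E_h(x_{h+1}-x_h)^2$. By \eqref{eq:sq}, the expected remaining sum of the $\sigma_h^2$ from any stopping time is at most $2\cdot2+2(4+8)=28$. Each term is at most $9$. Applying Markov's inequality repeatedly, the sum exceeds $65k$ with probability at most $2^{-k}$. This proves the first claim.

If $j_\tau>0$, then $X\ge1$ or $I=1$, so $\Pr[j_\tau>0]\le\E[X+I]$. Telescoping $\Vt_{j_h}(s_h)$ and using \eqref{eq:props} gives
\[
\E V_m(s_1)\le\E\Vt_m(s_1)\le\E\sum_{h<\tau}b_h+\E X+2\Pr[j_\tau>0].
\]
With Lemma~\ref{lem:clock}, this proves the second claim.

Finally take $x_h=\Vt_{j_h}(s_h)-V_{j_h}(s_h)\in[0,2]$. Since $V_{j_h}(s_h)\ge p_{z_h}f^*_{j_h}$, we have $x_h-\E_hx_{h+1}\le e_h$. Also $\nu_h^2\le\E_h(x_{h+1}-x_h)^2$. Summing \eqref{eq:sq} gives $\E\sum_{h<\tau}\nu_h^2\le4\Pr[j_\tau>0]+4\E X$.
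\end{proof}

\subsection{Summing over Episodes}

Let $\cE$ be the event that all likely events above hold, that no episode exceeds $H$ steps, and that the bound $\Gamma^8c_z$ of Lemma~\ref{lem:calib} holds. For $C$ large enough, $\Pr[\cE^c]\le1/T$. We first bound $\sum_tX_t$ on $\cE$.

For an episode $t$ and a pair $z$, let $n$ be the number of plays of $z$ before $\tau$. We consider only $n\ge1$. Let $\mathsf v_{t,z}$ and $\mathsf w_{t,z}$ be the sums of $\sigma_h^2$ and $\nu_h^2$ over these plays. By \eqref{eq:props}, \eqref{eq:width} and Cauchy--Schwarz, their contribution to $X_t$ is at most
\begin{equation}\label{eq:contrib}
O(\iota^2)\Bigl(\rho\sqrt n\sqrt{\mathsf v_{t,z}}+\sqrt{\zeta n}\sqrt{\mathsf w_{t,z}}+\zeta n\Bigr)+2q\xi n .
\end{equation}
This holds simultaneously for every upper estimate available for $z$, so we may choose the estimate after seeing $n$. The last terms in \eqref{eq:contrib} add up to at most $2q\xi HT\le1$ over the whole run. We distinguish three cases.

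\paragraph{Few plays.}
Suppose $n<c_z/\Gamma^2$. Then $c_z>1$, so calibration took place. The state of $z$ is ready, so the probe $(z,c_z,M_0)$ has closed. Its parameters satisfy $\zeta\le1/c_z$, and hence $\zeta n\le\Gamma^{-2}$ and $\rho\sqrt n\le2/\Gamma$.

\medskip
Otherwise, let the \emph{class} of $(t,z)$ be the least power of two $c\ge n$. Since $n\le\Gamma^8c_z$, this is one of the at most $\iota$ caps of $z$. Let $k$ be the rank of $t$ among the episodes in which $z$ has this class.

\paragraph{Early episodes.}
Suppose $k<8M_0$. At most $8SA\iota M_0$ episodes have such a pair, and for them we use $X_t\le3$.

\paragraph{Later episodes.}
Suppose $k\ge8M_0$, and take the threshold $M$ with $k/16<M\le k/8$. Each of the $k-1$ earlier episodes in the class had increment at least $1/2$ for the cap $c$. By \eqref{eq:thr}, the probe $(z,c,M)$ has closed. As $n\le c$, its parameters satisfy
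\[
\zeta n\lesssim M_0/k,\qquad\rho\sqrt n\lesssim\sqrt{\iota/k}+M_0/k .
\]

Over all pairs, classes and ranks, $\sum1/k\le SA\iota^2$. Lemma~\ref{lem:gap} gives $\sum_z\mathsf v_{t,z}\lesssim\iota$ for each $t$. Summing \eqref{eq:contrib} with Cauchy--Schwarz, and adding the excursions counted in Lemma~\ref{lem:calib}, we find that on $\cE$
\begin{equation}\label{eq:total}
\sum_t(X_t+I_t)\le\Ot\Bigl(\sqrt{SAT}+S^3A^2M_0+\sqrt{SAM_0\textstyle\sum_{t,z}\mathsf w_{t,z}}\Bigr).
\end{equation}

Let $\chi_t$ indicate that episode $t$ is optimistic, which is determined by the past. Put $Y=\E\sum_t\chi_t(X_t+I_t)$. On $\cE$ all $\chi_t$ equal one, so Lemma~\ref{lem:gap} gives $\E[\mathbf 1_{\cE}\sum_{t,z}\mathsf w_{t,z}]\le8Y$. The complement of $\cE$ contributes at most $4$ to $Y$. By \eqref{eq:total} and Jensen's inequality,
\[
Y\le\Ot\bigl(\sqrt{SAT}+S^3A^2M_0+\sqrt{SAM_0Y}\bigr),\qquad\text{so}\qquad Y=\Ot\bigl(\sqrt{SAT}+S^3A^2M_0\bigr).
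\]

Each gap $J^*-J^{P_t}$ lies in $[0,1]$. By Lemma~\ref{lem:gap}, their expected sum along the idealized schedule is at most $3Y+2$. By Lemma~\ref{lem:clock}, the real and idealized schedules can be coupled to agree except with probability $2T\Gamma^{-3}$, which adds at most one. Since $M_0=\Ot(S^3A\log(e/\delta)/\eps)$, the bound for \PHF{} follows.

For \PHFz, the random schedule adds at most one to the expected regret. We may assume $\eps\ge1/T$, and then Lemma~\ref{lem:count} gives $\ln(e/\delta)\le\poly(S,A,\iota)$. Substituting this into the bound for \PHF{} completes the proof. \qed

\end{document}
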